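\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the weak-selection formula for Death-Birth updating on connected weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fate of a social trait depends on who interacts and competes with whom. For two strategies under Death-Birth updating on a finite, connected, undirected weighted graph, Allen et al.~\cite{Allen2017} showed that three averages of random-walk meeting times decide which strategy weak selection favors, when mutants are placed uniformly at random. The earlier proofs known to us first reduce the question to the long-run behavior of the neutral process, and then analyze that behavior. Here we give a proof with neither stage. We write down a candidate for the fixation probability, check it against a single update, and conclude by the maximum principle. The candidate comes from changing the constant term in the linear system that defines the meeting times. The argument is self-contained and gives both the critical benefit-to-cost ratio and the condition for arbitrary $2\times2$ games. For the donation game it also gives an explicit error bound, valid when the product of selection strength, payoff size and largest expected meeting time is at most $1/4$.
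\end{abstract}

Spatial and social structure can reverse the direction of natural selection. Evolutionary graph theory \cite{Lieberman} describes this structure by a graph whose edges carry both game interactions and offspring. Conditions for cooperation under weak selection were first found for regular graphs \cite{Ohtsuki,Taylor,Chen}. Allen, Lippner, Chen, Fotouhi, Momeni, Yau and Nowak \cite{Allen2017} then removed the assumption of regularity. Their formula is now a standard tool \cite{Wang} and can be evaluated on networks with thousands of vertices \cite{McAvoy2026}. Our purpose is to prove it by a shorter route.

The model is that of Ref.~\cite{Allen2017}. A connected graph $G$ has $N$ vertices and weights $w_{ij}=w_{ji}\geq0$. We set $w_i=\sum_j w_{ij}$, $p_{ij}=w_{ij}/w_i$ and $\pi_i=w_i/\sum_j w_j$. Every vertex holds one player, who uses strategy A or B in the game
\begin{equation}
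\label{eq:game}
\bordermatrix{ & \A & \B\cr \A & a & b\cr \B & c & d}.
\end{equation}
Player $i$ averages its payoffs against the players $j$ with weights $p_{ij}$. The result, $f_i$, gives it the reproductive rate $F_i=1+\delta f_i$, where $\delta\geq0$ is small. In a Death-Birth update, a uniformly chosen vertex $i$ takes the strategy of a vertex $k$ drawn with probability proportional to $w_{ik}F_k$. We write $\rho_\A$ for the probability that a single A, placed uniformly at random among B's, takes over. The probability $\rho_\B$ is defined with the roles exchanged.

The formula involves two random walkers on $G$. At each step a fair coin selects one of them, which moves according to the probabilities $p_{ij}$. The expected number of steps until they meet, starting from $i$ and $j$, is the coalescence time $\tau_{ij}$. It is determined by
\begin{equation}
\label{eq:tau}
\tau_{ii}=0,\qquad
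\tau_{ij}=1+\frac12\sum_k\left(p_{ik}\tau_{kj}+p_{jk}\tau_{ik}\right)\quad(i\neq j).
\end{equation}
Let $t_n=\sum_{i,j}\pi_i p_{ij}^{(n)}\tau_{ij}$, where $p_{ij}^{(n)}$ is the $n$-step transition probability of one walker.

The basic example is the donation game. Here A is cooperation (C), which costs the player $c$ and gives the partner $b$, and B is defection (D), which does neither. As is customary, the letters $b$ and $c$ then denote benefit and cost, not the entries of matrix \eqref{eq:game}.

\begin{theorem}[Allen et al.~\cite{Allen2017}]
\label{thm:main}
Consider the model above on a connected, undirected weighted graph with $N\geq2$ vertices, possibly with self-loops. Fix the graph and the game, and let $\delta\to0$.

\textup{(a)} For the donation game,
\begin{equation}
\label{eq:rhoC}
\rho_\C=\frac1N+\frac{\delta}{2N}\big(-ct_2+b(t_3-t_1)\big)+\bigO(\delta^2),
\end{equation}
and $\rho_\D$ has the same expansion with the first-order term negated.

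\textup{(b)} For any game \eqref{eq:game},
\begin{equation}
\label{eq:rhoAB}
\rho_\A-\rho_\B=\frac{\delta}{2N}\big((a-d)(t_2+t_3-t_1)+(b-c)(t_2-t_3+t_1)\big)+\bigO(\delta^2).
\end{equation}

\textup{(c)} If $N\geq3$, then $|t_3-t_1|<t_2$.
\end{theorem}

By (a), the inequalities $\rho_\C>1/N>\rho_\D$ hold to first order in $\delta$ exactly when $b(t_3-t_1)>ct_2$. If $c>0$ and $t_3>t_1$, this says that $b/c$ exceeds
\[
\left(\frac bc\right)^*=\frac{t_2}{t_3-t_1}.
\]
By (b) and (c), for $N\geq3$ we have $\rho_\A>\rho_\B$ to first order exactly when
\[
\sigma a+b>c+\sigma d,\qquad \sigma=\frac{t_2+t_3-t_1}{t_2-t_3+t_1}>0.
\]

The proofs known to us share a plan with two stages. The first expresses the effect of weak selection through the long-run behavior of the neutral process, which has $2^N$ states. The second evaluates the resulting neutral correlations. The original proof uses Chen's perturbation theorem \cite{Chen} for the first stage and duality with coalescing random walks for the second. It reaches general games through the Structure Coefficient Theorem \cite{Tarnita}. Allen and McAvoy \cite{AllenMcAvoy} work instead with the low-mutation limit of a stationary distribution. McAvoy and Allen \cite{McAvoyAllen} sum over sojourn times, use smoothness in $\delta$ to pass to neutral sojourn times, and characterize these by a recurrence. (These two papers cover a much wider class of models than we do.) The most compact version we know is Chowdhury's \cite[Sec.~III]{Chowdhury}, written for Birth-Death updating. It inverts the neutral generator, writes the inverse as a time integral, and evaluates the integral by tracing ancestral lineages.

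Here we verify the answer directly. Write $s_i=1$ if vertex $i$ holds A and $s_i=0$ otherwise. Let $\hat s=\sum_i\pi_is_i$ and $\chi_{ij}=\frac12|s_i-s_j|$. In the donation game, one update changes $\hat s$ on average by $\delta K(\chi)/N+\bigO(\delta^2)$, where $K$ is an explicit linear form. Now \emph{replace the constant $1$ in Eq.~\eqref{eq:tau} by $\chi_{ij}$}, and call the solution $U_{ij}$. One neutral update lowers $U_{ij}$ on average by exactly $2\chi_{ij}/N$. Hence the expected change of
\[
\hat s+\frac\delta2K(U)
\]
is only $\bigO(\delta^2)$. By the maximum principle, this function is within $\bigO(\delta^2)$ of the fixation probability. Finally, summing $\chi_{ij}$ over the $N$ positions of a single mutant restores the constant $1$, so that $U_{ij}$ sums to $\tau_{ij}$. This is Eq.~\eqref{eq:rhoC}. The full argument is in Appendices \ref{sec:change}--\ref{sec:conditions}.

The proof follows the population for only one update. It uses no sojourn times, mutation limit or ancestral process. Nor must we first show that the population is absorbed, or that fixation probabilities are differentiable in $\delta$. The only matrix inverted is that of Eq.~\eqref{eq:tau}, which is already needed to state the theorem.

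The same check handles arbitrary games. In place of $\hat s$ we start from the fixation probability of the game with A and B exchanged (Appendix \ref{sec:general}). Neither the Structure Coefficient Theorem nor correlations among three vertices are needed. Part (c), which Ref.~\cite{Allen2017} obtains by a variational argument over edge weights, comes down to the triangle inequality for $|s_i-s_j|$ (Appendix \ref{sec:bounds}). We do not treat the model variants that Ref.~\cite{Allen2017} considers separately, such as recurrent mutation or accumulated payoffs.

Keeping track of constants also shows how weak selection has to be. Let $m=|b|+|c|$ in the donation game, and let $\tau_*=\max_{i,j}\tau_{ij}$. Whenever $\delta m\tau_*\leq1/4$, the remainder in Eq.~\eqref{eq:rhoC} is at most $8(\delta m\tau_*)^2/N$ in absolute value (Appendix \ref{sec:remainder}). This supplement is not needed for Theorem \ref{thm:main}.

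Several ingredients are borrowed. The weights $\pi_i$ are reproductive values \cite{Maciejewski}, and the expected change of $\hat s$ is computed in Ref.~\cite{Allen2017}. The one-step identity for $\chi_{ij}$ underlies voter model duality \cite{HolleyLiggett} and the recurrences of Ref.~\cite{McAvoyAllen}. Although we do not use the fact, $NU_{ij}$ is a neutral sojourn time of the kind studied there, and expansions from arbitrary initial states appear in Refs.~\cite{ChenMcAvoyNowak,McAvoyAllen}. Exchanging the two strategies is the symmetry behind Ref.~\cite{Tarnita}. Adding a small term to cancel a drift is the perturbed test function method \cite{Evans}, and polynomial corrections have been used for diffusion approximations of the Moran process \cite{Braga}. Bounding an error by a discrete maximum principle goes back to Gerschgorin \cite{Gerschgorin}. What we add is their combination into a direct proof.

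In summary, the weak-selection formula for Death-Birth updating follows from two one-step calculations and the observation that a function cannot increase on average from a state where it is largest.

\appendix

\section{Model and notation}

\subsection{Random walks}

Let $P=(p_{ij})$, and put $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. Since the weights are symmetric, $\pi_ip_{ij}=\pi_jp_{ji}$. Thus $\pi$ is stationary for $P$, and $P$ is self-adjoint for this inner product.

\subsection{Coalescence times}

A \emph{pair array} is a symmetric array $x=(x_{ij})$ with zero diagonal, regarded as a vector indexed by unordered pairs of distinct vertices. We write
\[
x^{(n)}=\sum_{i,j}\pi_ip_{ij}^{(n)}x_{ij},\qquad
(Mx)_{ij}=x_{ij}-\frac12\sum_k\left(p_{ik}x_{kj}+p_{jk}x_{ik}\right)\quad(i\neq j).
\]
Then $t_n=\tau^{(n)}$, and Eq.~\eqref{eq:tau} reads $M\tau=J$, where $J_{ij}=1$ for $i\neq j$.

We recall why this system has a unique solution. The matrix $I-M$ is the transition matrix of the two walkers, killed when they meet. Because $G$ is connected, one walker can reach the other within $N$ steps while the other stays put. All row sums of $(I-M)^N$ are therefore less than $1$. So $M^{-1}=\sum_{n\geq0}(I-M)^n$ exists and has nonnegative entries.

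\subsection{Transitions}

A state is a vector $\vs\in\{0,1\}^N$. States other than $\zero$ (all B) and $\one$ (all A) are called \emph{mixed}. The state $\ve_v$ has its only A at vertex $v$. We write game \eqref{eq:game} as a function $\Gamma$ on $\{0,1\}^2$, with $1$ standing for A, so that $f_i(\vs)=\sum_jp_{ij}\Gamma(s_i,s_j)$. Throughout, $\delta$ is small enough that all $F_i$ are positive.

When vertex $i$ is updated, it copies vertex $k$ with probability
\begin{equation}
\label{eq:q}
q_{ik}(\vs)=p_{ik}\,\frac{1+\delta f_k}{1+\delta(Pf)_i}.
\end{equation}
Call the resulting state $\vs^{k\to i}$. For a function $g$ of the state, define
\[
Lg(\vs)=\sum_{i,k}q_{ik}(\vs)\left(g(\vs^{k\to i})-g(\vs)\right).
\]
This is $N$ times the expected change of $g$ in one update. Let $L^\circ$ be the same operator for $\delta=0$, and let $\|g\|=\max_\vs|g(\vs)|$. As $q_{ik}=p_{ik}+\bigO(\delta)$, we have
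\begin{equation}
\label{eq:close}
(L-L^\circ)g=\bigO\big(\delta\|g\|\big).
\end{equation}
Here and below, implied constants depend only on the graph and the game.

Let $h(\vs)$ be the probability of ever reaching $\one$ from $\vs$, so that $\rho_\A=\frac1N\sum_vh(\ve_v)$. Conditioning on the first update gives
\[
Lh=0,\qquad h(\zero)=0,\qquad h(\one)=1.
\]
We use nothing else about $h$.

\section{Expected change in frequency}
\label{sec:change}

Let $f\vs$ be the vector with entries $f_is_i$. Expanding Eq.~\eqref{eq:q} in $\delta$, and using first stationarity and then self-adjointness, we get
\begin{align}
\nonumber
L\hat s&=\sum_i\pi_i\left(\frac{(P\vs)_i+\delta(P(f\vs))_i}{1+\delta(Pf)_i}-s_i\right)\\
\nonumber
&=\delta\big(\langle\vs,f\rangle-\langle P\vs,Pf\rangle\big)+\bigO(\delta^2)\\
\label{eq:drift}
&=\delta\,\langle\vs,(I-P^2)f\rangle+\bigO(\delta^2).
\end{align}
Since $\chi_{ij}=\frac12(s_i-s_j)^2$, we have $\chi^{(n)}=\langle\vs,(I-P^n)\vs\rangle$. Hence, for any constants $\alpha,\beta,\gamma$,
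\begin{equation}
\label{eq:additive}
\big\langle\vs,(I-P^2)(\alpha\vs+\beta P\vs+\gamma\one)\big\rangle=K_{\alpha,\beta}(\chi),
\end{equation}
where $K_{\alpha,\beta}$ is the linear form on pair arrays given by
\[
K_{\alpha,\beta}(x)=\alpha x^{(2)}+\beta\left(x^{(3)}-x^{(1)}\right).
\]

\section{Pairwise disagreement}

Define the pair array $U(\vs)=M^{-1}\chi(\vs)$. It does not depend on $\delta$ or on the game, and it vanishes at $\zero$ and $\one$. The operators $L$ and $L^\circ$ act on arrays entry by entry.

\begin{lemma}
\label{lem:U}
We have $L^\circ U=-2\chi$ and $\sum_vU(\ve_v)=\tau$.
\end{lemma}

\begin{proof}
Let $i\neq j$. The value $\chi_{ij}$ becomes $\chi_{kj}$ if $i$ copies $k$, becomes $\chi_{ik}$ if $j$ copies $k$, and is otherwise unchanged. Therefore
\[
L^\circ\chi_{ij}=\sum_kp_{ik}(\chi_{kj}-\chi_{ij})+\sum_kp_{jk}(\chi_{ik}-\chi_{ij})=-2(M\chi)_{ij}.
\]
Also, $\chi_{ij}(\ve_v)$ equals $\frac12$ for $v\in\{i,j\}$ and $0$ otherwise, so $\sum_v\chi(\ve_v)=J$. Multiplying both identities by the constant matrix $M^{-1}$ gives the lemma.
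\end{proof}

\section{Fixation probability and the maximum principle}

\begin{lemma}
\label{lem:max}
Let $g$ and $\Phi$ vanish at $\zero$ and $\one$, and let $\eta\geq0$. If $L\Phi\leq-1$ and $Lg\geq-\eta$ at every mixed state, then $g\leq\eta\Phi$.
\end{lemma}

\begin{proof}
For $\eta'>\eta$, the function $u=g-\eta'\Phi$ has $Lu>0$ at every mixed state. But $Lu\leq0$ wherever $u$ is largest. So the maximum of $u$ is attained at $\zero$ or $\one$, and equals $0$. Now let $\eta'$ decrease to $\eta$.
\end{proof}

Take $\Phi=\sum_{i,j}U_{ij}$. By Lemma \ref{lem:U}, $L^\circ\Phi=-\sum_{i,j}|s_i-s_j|\leq-2$ at mixed states. By Eq.~\eqref{eq:close}, $L\Phi\leq-1$ there for all small $\delta$. For such $\delta$, Lemma \ref{lem:max} applied to $g$ and $-g$ gives
\begin{equation}
\label{eq:stable}
\|g\|\leq\|\Phi\|\,\|Lg\|\qquad\text{whenever }g(\zero)=g(\one)=0.
\end{equation}
The factor $\|\Phi\|$ depends only on the graph. We can now turn an expected change into a fixation probability by substituting $\tau$ for $\chi$.

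\begin{lemma}
\label{lem:rule}
Let $K$ be a fixed linear form on pair arrays. Let $H$ be a function of the state, possibly depending on $\delta$, with $H(\zero)=0$, $H(\one)=1$ and $LH=\delta K(\chi)+\bigO(\delta^2)$. Then
\[
\rho_\A=\frac1N\sum_vH(\ve_v)+\frac{\delta}{2N}K(\tau)+\bigO(\delta^2).
\]
\end{lemma}

\begin{proof}
The function $g=h-H-\frac\delta2K(U)$ vanishes at $\zero$ and $\one$. By Lemma \ref{lem:U} and Eq.~\eqref{eq:close},
\[
Lg=0-\delta K(\chi)+\delta K(\chi)+\bigO(\delta^2)=\bigO(\delta^2).
\]
So $g=\bigO(\delta^2)$ by Eq.~\eqref{eq:stable}. Average over the states $\ve_v$ and use $\sum_vU(\ve_v)=\tau$.
\end{proof}

\section{Conditions for success}
\label{sec:conditions}

Let $\tilde\Gamma(x,y)=\Gamma(1-x,1-y)$ be the game with the names of the strategies exchanged, and let $\tilde f$, $\tilde L$ and $\tilde h$ refer to this game. By definition, $\rho_\B=\frac1N\sum_v\tilde h(\ve_v)$.

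\subsection{Donation game}

Here $f=-c\vs+bP\vs$, so Eqs.~\eqref{eq:drift} and \eqref{eq:additive} give $L\hat s=\delta K_{-c,b}(\chi)+\bigO(\delta^2)$. The values of $\hat s$ at the states $\ve_v$ are the $\pi_v$, which sum to $1$. Lemma \ref{lem:rule} with $H=\hat s$ therefore gives Eq.~\eqref{eq:rhoC}. In the exchanged game, $\tilde f=c\vs-bP\vs+(b-c)\one$, so the same argument gives $\rho_\D$ with $K_{c,-b}=-K_{-c,b}$. This proves Theorem \ref{thm:main}(a).

\subsection{Arbitrary $2\times2$ games}
\label{sec:general}

We now take $H=\tilde h$. Eqs.~\eqref{eq:drift} and \eqref{eq:stable}, applied to the exchanged game, show that $\tilde h-\hat s=\bigO(\delta)$. By Eq.~\eqref{eq:close}, it follows that $(L-\tilde L)(\tilde h-\hat s)=\bigO(\delta^2)$. Since $\tilde L\tilde h=0$, Eq.~\eqref{eq:drift} yields
\[
L\tilde h=(L-\tilde L)\hat s+\bigO(\delta^2)
=\delta\,\big\langle\vs,(I-P^2)(f-\tilde f)\big\rangle+\bigO(\delta^2).
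\]
Checking the four values of $(x,y)$ shows that $\Gamma(x,y)-\tilde\Gamma(x,y)=\alpha x+\beta y+\gamma$, with
\[
\alpha=(a-d)+(b-c),\qquad\beta=(a-d)-(b-c),\qquad\gamma=d-a.
\]
Thus $f-\tilde f=\alpha\vs+\beta P\vs+\gamma\one$, and Eq.~\eqref{eq:additive} gives $L\tilde h=\delta K_{\alpha,\beta}(\chi)+\bigO(\delta^2)$. By Lemma \ref{lem:rule},
\[
\rho_\A=\rho_\B+\frac{\delta}{2N}\big(\alpha t_2+\beta(t_3-t_1)\big)+\bigO(\delta^2).
\]
This is Eq.~\eqref{eq:rhoAB}, and Theorem \ref{thm:main}(b) is proved.

\section{Bounds on $(b/c)^*$ and $\sigma$}
\label{sec:bounds}

Let $N\geq3$, and let $K=K_{1,\pm1}$ with either sign. Theorem \ref{thm:main}(c) states that $K(\tau)>0$.

If $X_0,X_1,X_2,X_3$ is a random walk started from $\pi$, then in every state
\[
K(\chi)=\E\big[\chi_{X_1X_3}\pm(\chi_{X_0X_3}-\chi_{X_0X_1})\big].
\]
The quantity in brackets is nonnegative by the triangle inequality. Since $G$ is connected and $N\geq3$, there are distinct vertices $i,j,k$ with $w_{ij},w_{jk}>0$. The walk $(j,i,j,k)$ has positive probability. On this walk the bracket equals $1$ in state $\ve_k$ for the plus sign, and in state $\ve_i$ for the minus sign. So $K(\chi)\geq0$, with strict inequality at some state $\ve_z$.

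Put $g=K(U)$. Then $L^\circ g=-2K(\chi)\leq0$, and Lemma \ref{lem:max}, applied to $-g$ with $\delta=\eta=0$, gives $g\geq0$. As $L^\circ g(\ve_z)<0$, the state $\ve_z$ is not a minimum of $g$, so $g(\ve_z)>0$. Hence $K(\tau)=\sum_vg(\ve_v)>0$.

This completes the proof of Theorem \ref{thm:main}. In particular, for $N\geq3$ we have $\sigma>0$, and $|(b/c)^*|>1$ whenever $t_3\neq t_1$.

\section{Bound on the remainder}
\label{sec:remainder}

\begin{theorem}
In the setting of Theorem \ref{thm:main}, consider the donation game. Let $m=|b|+|c|$ and $\tau_*=\max_{i,j}\tau_{ij}$. If $\delta\geq0$ and $\delta m\tau_*\leq1/4$, then
\[
\left|N\rho_\C-1-\frac\delta2\big(-ct_2+b(t_3-t_1)\big)\right|\leq8(\delta m\tau_*)^2.
\]
\end{theorem}

\begin{proof}
Put $K=K_{-c,b}$ and $\epsilon=2\delta m$, so that $\epsilon\tau_*\leq1/2$. All payoffs lie in an interval of length $m$ that contains $0$. Since $\tau_*\geq1$, the denominator in
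\[
q_{ik}-p_{ik}=\delta p_{ik}\,\frac{f_k-(Pf)_i}{1+\delta(Pf)_i}
\]
is at least $1/2$. Thus $|q_{ik}-p_{ik}|\leq\epsilon p_{ik}$, and dropping the denominator changes the right-hand side by at most $\epsilon^2p_{ik}/2$. Dropping it in $L\hat s=\sum_{i,k}\pi_i(q_{ik}-p_{ik})(s_k-s_i)$ leaves exactly the first-order term $\delta K(\chi)$. Using $|s_k-s_i|=2\chi_{ik}$ and $|\chi_{kj}-\chi_{ij}|\leq\chi_{ik}$, we obtain
\begin{equation}
\label{eq:errors}
|L\hat s-\delta K(\chi)|\leq\epsilon^2\chi^{(1)},\qquad
|(L-L^\circ)\chi|\leq2\epsilon R\chi.
\end{equation}
The second inequality is entrywise, with $(Rx)_{ij}=\frac12\sum_k(p_{ik}x_{ik}+p_{jk}x_{jk})$ for $i\neq j$. The matrices $R$ and $M^{-1}$ are nonnegative, with row sums at most $1$ and $\tau_*$ respectively.

Let $|K|$ be the form whose coefficients are the absolute values of those of $K$. These sum to at most $2m$. For $g=h-\hat s-\frac\delta2K(U)$, Lemma \ref{lem:U} and Eq.~\eqref{eq:errors} give
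\[
|Lg|\leq\lambda(\chi),\qquad\text{where}\quad
\lambda(x)=\epsilon^2x^{(1)}+\delta\epsilon\,|K|(M^{-1}Rx).
\]
The coefficients of $\lambda$ are nonnegative and sum to at most $\epsilon^2(1+\tau_*)\leq2\epsilon^2\tau_*$.

Next, the matrix
\[
(M-\epsilon R)^{-1}=\sum_{n\geq0}(\epsilon M^{-1}R)^nM^{-1}
\]
is nonnegative, with row sums at most $2\tau_*$. Set $V=(M-\epsilon R)^{-1}\chi$. From $L^\circ\chi=-2M\chi$ and Eq.~\eqref{eq:errors} we have $L\chi\leq-2(M-\epsilon R)\chi$, and hence $LV\leq-2\chi$. So $\sum_{i,j}V_{ij}$ can serve as $\Phi$ in Lemma \ref{lem:max}, and
\[
L\left(\pm g-\tfrac12\lambda(V)\right)\geq0.
\]
The lemma with $\eta=0$ gives $|g|\leq\frac12\lambda(V)$. Finally, every entry of $\sum_vV(\ve_v)=(M-\epsilon R)^{-1}J$ is at most $2\tau_*$. Therefore
\[
\left|N\rho_\C-1-\tfrac\delta2K(\tau)\right|=\Big|\sum_vg(\ve_v)\Big|
\leq\tfrac12\cdot2\epsilon^2\tau_*\cdot2\tau_*=8(\delta m\tau_*)^2.\qedhere
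\]
\end{proof}

\end{document}
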